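# On the minimal time of encoded quantum gate generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the time that a closed, controllable $n$-level system needs to generate an arbitrary encoded gate of dimension $\bar n$. A number $\kappa$, defined by linear algebra, measures how strongly the admissible Hamiltonians break quadratic symmetries. For any drift and any set of control values, the worst-case time $T_n$ of an exact full gate is shown to satisfy $1\le \kappa T_n\le Cn^5\log^3 n$. At precision $\delta$ and with a symmetric set of control values, the upper factor improves to $Cn\bar n\log^3(n/\delta)$ for encoded gates without drift. For full gates with drift $H_0$ it improves to $n^2$ times logarithms of $n$, $1/\delta$ and $\|H_0\|/\kappa$. These two estimates have optimal powers of the dimensions. It follows that the worst-case time of exact gates on one encoded qubit determines $T_n$ within a factor $Cn^7$. It also follows that the inverse distance to uncontrollability, a known lower bound for $T_n$, is an upper bound up to a factor depending only on $n$.

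## 1 Introduction

Numerical methods for gate generation take the final time $T_f$ as an input. Pereira da Silva and Rouchon [1] treat state preparation, encoded gates and full gates by a single Lyapunov-based algorithm, RIGA. They prove its convergence when $T_f$ exceeds a threshold, which they do not estimate. A more basic question precedes any algorithm: how large must $T_f$ be for all these gates to be attainable?

This time is finite for every controllable system [2], and it is known exactly for some spin systems [3]. Upper estimates exist for a single unbounded input [4], for unbounded control of all diagonal energies [5], and for qubit networks with local controls [6]. Recent work treats further classes under spectral assumptions [7, 8]. Estimates based on random walks use a spectral gap in all representations of the unitary group, or in those of high degree [9, 10].

The known lower bounds are much more general. Burgarth, Borggaard and Zimborás [11] proved that the time is at least $1/(4\varepsilon_*)$, where $\varepsilon_*$ is the distance to an uncontrollable system. Wiedmann and Burgarth [12] obtained speed limits from weakly broken symmetries. Both works use the characterization of controllability by quadratic symmetries [13]. Counting arguments give a second kind of lower bound [14].

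The present paper proves a converse to the symmetry bounds: up to a power of the dimension, a system is slow only if it has an approximate quadratic symmetry. The model is

$$\dot X(t)=\Big(S_0+\sum_{k=1}^m u_k(t)S_k\Big)X(t),\qquad X(0)=I,\tag{1}$$

where $S_k=-\jmath H_k$ and $n\ge2$. Global phases are ignored, so the $H_k$ are taken traceless and $X\in G=\mathrm{SU}(n)$. An admissible control is piecewise continuous with values in a nonempty set $\mathcal U\subset\mathbb R^m$, which may be unbounded. Put

$$\mathcal S=\Big\{S_0+\sum_k u_kS_k : u\in\mathcal U\Big\},$$

and let $\mathcal R_\tau$ be the set of propagators attainable in time at most $\tau$. The Frobenius norm is $\|\cdot\|$ and the operator norm is $\|\cdot\|_{\rm op}$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Problem 1** (Encoded gate generation, [1]). Let $E,F$ be $n\times\bar n$ matrices with orthonormal columns, called *frames*, and let $\delta\geq0$. Find an admissible control on $[0,T_f]$ such that $\|X(T_f)E-e^{\jmath\phi}F\|\le\delta$ for some $\phi\in\mathbb R$.

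**Definition 1.** $T_{\bar n}(\delta)$ is the infimum of the $T$ such that Problem 1 has a solution with $T_f\le T$ for all $E,F$. The exact time is $T_{\bar n}=T_{\bar n}(0)$.

Clearly $T_1\le T_2\le\dots\le T_n$.

Section 2 states the results, and Section 3 gives examples that test their sharpness. Section 4 introduces the Lyapunov function behind the proofs, and Section 5 concludes. The proofs are in the Appendices.

## 2 Main results

### 2.1 The symmetry gap

Let $\mathfrak g=\mathfrak{su}(n)$, with the Frobenius inner product, and let $d=n^2-1$. For a real symmetric operator $Q$ on $\mathfrak g$, write

$$g\cdot Q=\mathrm{Ad}_g\,Q\,\mathrm{Ad}_g^{-1}\quad(g\in G),\qquad S\cdot Q=[\mathrm{ad}_S,Q]\quad(S\in\mathfrak g).$$

Let $\mathcal Q$ be the space of such operators with trace zero.

**Definition 2.** The *symmetry gap* of system (1) is

$$\kappa=\inf_{Q\in\mathcal Q,\ \|Q\|=1}\ \sup_{S\in\mathcal S}\|S\cdot Q\|.$$

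The system is controllable if and only if $\kappa>0$, which is a form of the criterion of [13]. Indeed, a nonzero proper subalgebra annihilates the traceless part of its own orthogonal projector. On the other hand, no nonzero $Q\in\mathcal Q$ is annihilated by all of $\mathfrak g$.

Controllability is assumed from now on. If $\kappa=\infty$, the upper bounds below hold with any finite number in place of $\kappa$, so all times vanish.

**Remark 1.** Suppose that the constraints are $|u_k|\le u_k^{\max}\le\infty$. Consider the quadratic form

$$\|S_0\cdot Q\|^2+\sum_{u_k^{\max}<\infty}(u_k^{\max})^2\|S_k\cdot Q\|^2$$

on the subspace of $\mathcal Q$ annihilated by the $S_k$ with $u_k^{\max}=\infty$. Let $\gamma$ be its least eigenvalue. Averaging over the signs of the $u_k$ and the Cauchy–Schwarz inequality give $\gamma\le\kappa^2\le(m+1)\gamma$. Hence $\kappa$ is estimated by one symmetric eigenvalue problem of size less than $n^4$.

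### 2.2 Gates with a prescribed precision

**Theorem 1.** *Let $1\le\bar n\le n$ and $0<\delta\le1/10$. Then*

$$T_{\bar n}(\delta)\le C\,\frac{n\bar n\,\Theta\,\log^3(n/\delta)}{\kappa},\qquad T_n(\delta)\ge\frac1\kappa,$$

*where one may take:*

- *(a) $\Theta=1$, if $H_0=0$ and $\mathcal U=-\mathcal U$;*
- *(b) $\Theta=\sqrt{(n/\bar n)\log\left(n/\delta+\|H_0\|/\kappa\right)}$, if $\mathcal U=-\mathcal U$;*
- *(c) $\Theta=n$, for any $H_0$ and any $\mathcal U$.*

The control amplitudes enter only through $\kappa$. For full gates, case (b) places the time between $1/\kappa$ and $n^2/\kappa$, up to logarithms.

### 2.3 Exact gates

**Theorem 2.** *For any $H_0$ and any $\mathcal U$,*

$$\frac1\kappa\le T_n\le C\,\frac{n^5\log^3n}{\kappa}.$$

*Moreover, for every prescribed $T_f\ge Cn^{12}/\kappa$, each element of $G$ is attained exactly at time $T_f$.*

### 2.4 Encoded qubits and the distance to uncontrollability

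**Theorem 3.** *For any $H_0$, any $\mathcal U$ and $2\le\bar n\le n$,*

$$\frac1{2n^{3/2}\kappa}\le T_2\le T_{\bar n}\le T_n\le Cn^7\,T_2 .$$

Define the distance to uncontrollability by

$$\varepsilon_*=\inf_{\mathfrak l}\ \sup_{S\in\mathcal S}\ \min_{S'\in\mathfrak l}\|S-S'\|_{\rm op},$$

where $\mathfrak l$ runs over the proper Lie subalgebras of $\mathfrak g$. For $\mathcal U=\mathbb R^m$, this is the size of the smallest traceless change of the drift that destroys controllability, as in [11].

**Theorem 4.** *There is a constant $C_n$, depending only on $n$, such that for any $H_0$, any $\mathcal U$ and $2\le\bar n\le n$,*

$$\frac1{4\varepsilon_*}\le T_{\bar n}\le\frac{C_n}{\varepsilon_*}.$$

For $\bar n=n$ the left inequality is the speed limit of [11]. The constant $C_n$ comes from compactness and is not explicit.

## 3 Examples

### 3.1 Sharpness of Theorem 1

Let $\mathcal S$ be the unit ball of $\mathfrak g$ in operator norm. Then $T_n\le2\pi$ and $\kappa\le4$. So the lower bound $1/\kappa$ is attained up to a constant in every dimension. The other end is attained by systems with few inputs.

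**Proposition 1.** *For all large $n$ there is a system with $H_0=0$, $\mathcal U=[-1,1]^m$ and $m\le C$ such that, for all $\bar n$ and all $\delta\le1/10$,*

$$T_{\bar n}(\delta)\ge n^{1-o(1)}\,\bar n/\kappa .$$

The proof is in Appendix F. Thus, at fixed precision, case (a) is optimal up to a factor $n^{o(1)}$ for every $\bar n$. The same holds for the power $n^2$ in case (b) with $\bar n=n$.

### 3.2 Encoded gates can be faster by a factor of order $n$

Let $\mathcal S$ be the unit ball of $\mathfrak g$ in trace norm. Two frames with $\bar n=2$ lie in a subspace of dimension at most four. Up to phase, they are related by a special unitary of that subspace, so $T_2\le8\pi$. On the other hand $|\operatorname{trace}X(T_f)-n|\le T_f$, and a traceless target gives $T_n\ge n$. Some power of $n$ is therefore necessary in Theorem 3.

### 3.3 State preparation is exceptional

Let $n\ge4$ be even, and let $\mathcal S$ be the unit ball of $\mathfrak{sp}(n/2)$ together with one element of norm $\epsilon$ outside this subalgebra. The compact symplectic group is transitive on pure states [15], so $T_1$ stays bounded as $\epsilon\to0$. Theorem 4 gives $T_2\ge1/(4\epsilon)$. Hence $T_2$ cannot be replaced by $T_1$ in Theorem 3.

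## 4 The Lyapunov function and the main estimate

Let $\mathcal M$ be the manifold of frames modulo global phase. It is a homogeneous space of $G$. Give it the metric that makes $G\to\mathcal M$ a Riemannian submersion, and let $\mu$ be its invariant probability measure. The Riemannian distance $\rho$ dominates $\min_\phi\|E-e^{\jmath\phi}F\|$.

Let $P_t=e^{t\Delta}$ be the heat semigroup of $\mathcal M$. For a probability density $f$, put

$$\operatorname{Ent}(f)=\int f\log f\,d\mu,\qquad \operatorname{Fi}(f)=\int|\nabla\log f|^2f\,d\mu .$$

Fix one of the cases of Theorem 1. One may assume $\Theta\le n$, since otherwise case (c) is stronger. Set

$$L=\log(n/\delta),\qquad b=(n/\delta)^6/\kappa,\qquad \lambda_0=c_0\kappa/(\Theta L),$$

where $c_0\le1$ is a small absolute constant. For $x_0\in\mathcal M$, define

$$\mathcal V(x)=\inf\{\tau+b\,\rho(gx_0,x):\ \tau\ge0,\ g\in\mathcal R_\tau\}.\tag{2}$$

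This function is nonnegative, vanishes at $x_0$ and is $b$-Lipschitz. Concatenation of controls gives

$$\mathcal V(e^{sS}x)\le\mathcal V(x)+s,\qquad S\in\mathcal S,\ s\ge0.\tag{3}$$

Let $Z(\lambda)=\int e^{-\lambda\mathcal V}d\mu$ and $f_\lambda=e^{-\lambda\mathcal V}/Z(\lambda)$.

**Proposition 2.** *If $0<\lambda\le\lambda_0$ and $0<t\le1/n$, then*

$$\operatorname{Fi}(P_tf_\lambda)\le\min\Big\{\lambda^2b^2,\ C\,\frac{\lambda}{\lambda_0}\,\frac{n\bar n}{t}\Big\}.$$

The idea of the proof is as follows. The Fisher information is the trace of a symmetric operator $M$ on $\mathfrak g$. By (3), $M$ is a difference of two approximate quadratic symmetries, so the gap forces it to be nearly scalar. But (3) also makes $M$ small in the direction of an admissible generator. Hence $M$ is small in every direction.

Several ingredients are classical. The entropy is recovered from the Fisher information by de Bruijn's identity, and the mean of $\mathcal V$ from the entropy by Herbst's argument [16]. Lemma 1 below is a matrix version of the Gromov–Milman and Aida–Stroock argument [17, 18]. The variational property of the minimum mean-square error is standard in estimation theory [19].

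## 5 Conclusions

For every controllable closed system, the symmetry gap determines the worst-case time of exact encoded gates with $\bar n\ge2$ up to a power of $n$. By Remark 1, this estimate is available before any pulse is computed.

The results concern the existence of controls. They do not assert that RIGA, or any other algorithm, finds them at these final times. The exponents in Theorems 2 and 3 are not claimed to be optimal. It is left open whether the factor $\sqrt{n/\bar n}$ in case (b) is necessary, and whether $C_n$ can be taken polynomial in $n$.

## Appendix A. Auxiliary results

### A.1 Heat flow on the manifold of frames

For $a\in\mathfrak g$, write $\partial_ah(x)=\frac{d}{ds}h(e^{sa}x)|_{s=0}$. These derivatives commute with $P_t$. If $(a_i)$ is an orthonormal basis of $\mathfrak g$, then $|\nabla h|^2=\sum_i(\partial_{a_i}h)^2$.

The manifold $\mathcal M$ has dimension $D\le2n\bar n$ and diameter at most $2\pi\sqrt n$. Its curvature is nonnegative by O'Neill's formula. Let $p_t(x,y)$ be its heat kernel with respect to $\mu$. The following standard facts are used.

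- **(F1)** (Bishop–Gromov.) A ball of radius $r\le1$ has measure at least $(r/(2\pi\sqrt n))^D$.
- **(F2)** (Bakry–Émery, [16].) $\operatorname{Ent}(f)\le\operatorname{Fi}(f)/n$. This holds on $G$, whose Ricci curvature is $n/2$, and passes to the quotient.
- **(F3)** (Li–Yau, [20].) $-\Delta_y\log p_t(x,y)\le D/(2t)$. Hence $\int|\nabla_y\log p_t|^2p_t\,d\mu(y)\le D/(2t)$.
- **(F4)** (Reverse logarithmic Sobolev inequality, [16, Theorem 5.5.2].) For smooth $h>0$,
$$t\,|\nabla P_th|^2/P_th\le P_t(h\log h)-P_th\,\log P_th .$$

### A.2 Approximate symmetries are nearly scalar

**Lemma 1.** *Let $R$ be a symmetric operator on $\mathfrak g$, and let $\epsilon,\epsilon'>0$. Assume that $-\epsilon'I\preceq S\cdot R\preceq\epsilon I$ for all $S\in\mathcal S$. Then*

$$\Big\|R-\frac{\operatorname{trace}R}{d}\,I\Big\|_{\rm op}\le\frac{\sqrt{\epsilon\epsilon'}\,\log(2d)}{\kappa}.$$

**Proof.** Assume $\operatorname{trace}R=0$, and work in an orthonormal basis where $R=\operatorname{diag}(r_i)$. The symmetric matrix $Y=S\cdot R$ has entries $(\mathrm{ad}_S)_{ij}(r_j-r_i)$, so its diagonal vanishes. The diagonal of $(\epsilon I-Y)(\epsilon'I+Y)\succeq0$ then gives

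$$\sum_jY_{ij}^2\le\epsilon\epsilon'\quad\text{for every } i.$$

Put $\varphi(s)=d^{-1}\operatorname{trace}e^{sR}$. From $(e^x-e^y)^2\le(x-y)^2(e^{2x}+e^{2y})/2$ one obtains

$$\|S\cdot e^{sR/2}\|^2\le\tfrac14s^2\epsilon\epsilon'\,d\,\varphi(s).$$

Definition 2, applied to the traceless part of $e^{sR/2}$, yields

$$\varphi(s)-\varphi(s/2)^2\le\frac{s^2\epsilon\epsilon'}{4\kappa^2}\,\varphi(s).$$

Start from $s=\pm\kappa/\sqrt{\epsilon\epsilon'}$ and iterate. Since $\varphi(s/2^k)^{2^k}\to1$,

$$\varphi(s)\le\prod_{k\ge0}(1-4^{-k-1})^{-2^k}\le e^{2/3}<2 .$$

Thus $e^{sr_i}\le2d$ for each $i$ and both signs of $s$. ∎

## Appendix B. Proof of Proposition 2

Write $f=f_\lambda$. Let $(x,y)$ be a random pair with density $f(x)p_t(x,y)$.

### B.1 The Fisher operator

Define $\zeta=\zeta(x,y)\in\mathfrak g$ by

$$\zeta_a:=\langle\zeta,a\rangle=\partial_a^{\,y}\log p_t(x,y)=-\partial_a^{\,x}\log p_t(x,y).$$

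The last equality follows from $p_t(gx,gy)=p_t(x,y)$, which also gives $\zeta(gx,gy)=\mathrm{Ad}_g\zeta(x,y)$. Put $\xi=\mathbb E[\zeta\mid y]$. Then

$$\xi_a=\partial_a\log P_tf(y)=\mathbb E[\partial_a\log f(x)\mid y].\tag{4}$$

Define

$$J=\mathbb E[\zeta\otimes\zeta],\qquad N=\mathbb E[(\zeta-\xi)\otimes(\zeta-\xi)],\qquad M=J-N=\mathbb E[\xi\otimes\xi].$$

One has $\operatorname{trace}M=\operatorname{Fi}(P_tf)$. By (4), $\|\xi\|\le\lambda b$, which proves the first bound of the proposition. By (F3),

$$\operatorname{trace}N\le\operatorname{trace}J\le n\bar n/t.\tag{5}$$

### B.2 A tail estimate

Fix $x$, a unit vector $a$ and $s\in\mathbb R$. Let $\Phi=\mathbb E[e^{s\zeta_a}\mid x]$ and $h(y)=e^{s\zeta_a(x,y)}/\Phi$. Then $P_th(x)=1$ and $\partial_aP_th(x)=-\beta$, where $\beta=\mathbb E[h\zeta_a\mid x]$. Fact (F4) gives $t\beta^2\le s\beta-\log\Phi$, and so $\Phi\le e^{s^2/(4t)}$.

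By Jensen's inequality, also $\mathbb Ee^{s\xi_a}\le e^{s^2/(4t)}$. Hence, for each $z\in\{\zeta,\xi,\zeta-\xi\}$,

$$\mathbb P(|z_a|>r)\le4e^{-tr^2/4}.$$

Let $w$ be any random variable with $\mathbb E|w|\le\alpha$ and $|w|\le\alpha K$. Splitting the expectation at $z_a^2=Ct^{-1}\log(2+K)$ gives

$$\mathbb E\big[|w|\,|z_a|^j\big]\le C\alpha\Big(\frac{\log(2+K)}{t}\Big)^{j/2},\qquad j=1,2.\tag{6}$$

### B.3 The operators $J$ and $N$ are nearly scalar

For $S\in\mathcal S$, let $q=-\partial_S\log f(x)=\lambda\,\partial_S\mathcal V(x)$, which is defined almost everywhere. By (3), $q\le\lambda$. By invariance of $\mu$, $\mathbb Eq=0$. Therefore

$$\mathbb E|q|\le2\lambda.\tag{7}$$

The next step is to show that

$$S\cdot J=\mathbb E[q\,\zeta\otimes\zeta],\qquad S\cdot N=\mathbb E[q\,(\zeta-\xi)\otimes(\zeta-\xi)].\tag{8}$$

Replace $f$ by $f^s(x)=f(e^{-sS}x)$. By equivariance, $J$ and $N$ become $e^{sS}\cdot J$ and $e^{sS}\cdot N$. Since $f$ is Lipschitz, one may differentiate under the integral, with $\frac d{ds}f^s|_{s=0}=qf$. This proves the formula for $J$.

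A conditional expectation minimizes the mean-square error. Keeping the function $\xi$ associated with $f$, one thus has

$$\langle a,(e^{sS}\cdot N)a\rangle\le\iint(\zeta_a-\xi_a)^2f^s(x)\,p_t(x,y)\,d\mu\,d\mu$$

for every real $s$, with equality at $s=0$. Both sides are differentiable at $s=0$, so their derivatives agree there. This proves (8).

Now let $R$ be $J$ or $N$, and put $B=\max\{\|R\|_{\rm op},\ n\bar n/(td)\}$. From (8) and $q\le\lambda$,

$$S\cdot R\preceq\lambda BI.$$

In each of the three cases one also has $S\cdot R\succeq-C\Theta^2\lambda BI$:

- **(a)** Here $-S\in\mathcal S$, so $S\cdot R\succeq-\lambda BI$.
- **(b)** Here $2S_0-S\in\mathcal S$, so $\partial_S\mathcal V\ge2\partial_{S_0}\mathcal V-1$ and $|q|\le\lambda(1+2b\|S_0\|)$. By (6), (7) and (8),
$$\|S\cdot R\|_{\rm op}\le\frac{C\lambda}{t}\log(2+b\|S_0\|)\le C\lambda\Theta^2\frac{\bar n}{nt}\le C\Theta^2\lambda B.$$
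- **(c)** The operator $S\cdot R$ has trace zero and is at most $\lambda BI$. So it is at least $-d\lambda BI$.

Apply Lemma 1 and use $\log(2d)\le3L$. If $c_0$ is small enough,

$$\Big\|R-\frac{\operatorname{trace}R}{d}I\Big\|_{\rm op}\le\frac{C\Theta L\lambda}{\kappa}B\le\frac{\lambda}{2\lambda_0}B.$$

Together with (5), this gives $B\le n\bar n/(td)+B/2$, that is, $B\le2n\bar n/(td)$. Using the estimate for both $J$ and $N$, one concludes that for every unit vector $a$,

$$\operatorname{trace}M\le d\,\langle a,Ma\rangle+2\,\frac{\lambda}{\lambda_0}\,\frac{n\bar n}{t}.\tag{9}$$

### B.4 One small direction

Since $\|S\cdot Q\|\le4\|S\|\,\|Q\|$, there is $S\in\mathcal S$ with $\|S\|\ge\kappa/5$. Take $a=S/\|S\|$. By (4), $\xi_a=-\mathbb E[q\mid y]/\|S\|$.

In case (a), $|\xi_a|\le5\lambda/\kappa$. Since $t\le1/n$ and $\lambda\le\kappa$,

$$d\,\mathbb E\xi_a^2\le25\,\frac{\lambda}{\kappa}\,\frac nt .$$

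In cases (b) and (c), $\mathbb E|\xi_a|\le10\lambda/\kappa$ and $|\xi_a|\le\lambda b$. Apply (6) with $w=\xi_a$, $z=\xi$, $j=1$ and $K=b\kappa$:

$$d\,\mathbb E\xi_a^2\le Cd\,\frac\lambda\kappa\sqrt{\frac Lt}\le C\,\frac\lambda\kappa\,\frac{n^{3/2}\sqrt L}{t}.$$

In these two cases $n^{3/2}\le n\bar n\Theta$. So in all cases $d\langle a,Ma\rangle\le C(\lambda/\lambda_0)\,n\bar n/t$, and (9) completes the proof. ∎

## Appendix C. Proof of Theorem 1

### C.1 The upper bound

Put $A=Cn\bar n/\lambda_0$, with $C\geq1$ as in Proposition 2. De Bruijn's identity $\frac d{dt}\operatorname{Ent}(P_tf)=-\operatorname{Fi}(P_tf)$ and (F2) give

$$\operatorname{Ent}(f_\lambda)\le\int_0^{1/n}\operatorname{Fi}(P_tf_\lambda)\,dt+\frac1n\operatorname{Fi}(P_{1/n}f_\lambda).$$

By Proposition 2 and the inequality $\min\{u,v\}\le2uv/(u+v)$,

$$\operatorname{Ent}(f_\lambda)\le4A\lambda\log(1+\lambda b^2/A),\qquad0<\lambda\le\lambda_0.\tag{10}$$

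The function $\lambda^{-1}\log Z(\lambda)$ has derivative $\operatorname{Ent}(f_\lambda)/\lambda^2$, and it tends to $-\int\mathcal V\,d\mu$ as $\lambda\to0$. Hence

$$\int\mathcal V\,d\mu=-\frac{\log Z(\lambda_0)}{\lambda_0}+\int_0^{\lambda_0}\frac{\operatorname{Ent}(f_\lambda)}{\lambda^2}\,d\lambda .$$

Note that $\lambda_0b\le(n/\delta)^6$. On the ball of radius $1/(1+\lambda_0b)$ around $x_0$ one has $\lambda_0\mathcal V\le1$, so (F1) gives $-\log Z(\lambda_0)\le Cn\bar nL$. By (10), the last integral is at most

$$4A\int_0^{(\lambda_0b)^2}\frac{\log(1+z)}z\,dz\le CAL^2.$$

Therefore

$$\int\mathcal V\,d\mu\le\tau_0:=C\,n\bar n\,\Theta L^3/\kappa .$$

By Markov's inequality and (2), the points within distance $3\tau_0/b$ of $\mathcal R_{3\tau_0}x_0$ have measure at least $2/3$.

Let $x_1$ be any target. The system with generators $-\mathcal S$ has the same gap and falls in the same case. Its attainable sets are $\mathcal R_\tau^{-1}$. So the points within $3\tau_0/b$ of $\mathcal R_{3\tau_0}^{-1}x_1$ also have measure at least $2/3$.

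The two sets meet, and $G$ acts by isometries. Hence some $g\in\mathcal R_{6\tau_0}$ satisfies

$$\rho(gx_0,x_1)\le6\tau_0/b\le Cn^3L^3(\delta/n)^6\le C_1\delta,$$

with an absolute constant $C_1\geq 1$. Replacing $\delta$ by $\delta/C_1$ changes $L$ and $\Theta$ by bounded factors. This proves the upper bound.

### C.2 The lower bound

Along (1), with generator $S(t)\in\mathcal S$, one has $\frac d{dt}(X^{-1}\cdot Q)=-X^{-1}\cdot(S(t)\cdot Q)$. So every $G$-invariant norm $\|\cdot\|_\diamond$ on $\mathcal Q$ satisfies

$$\|g^{-1}\cdot Q-Q\|_\diamond\le\tau\sup_{S\in\mathcal S}\|S\cdot Q\|_\diamond,\qquad g\in\mathcal R_\tau.\tag{11}$$

Let $Q\in\mathcal Q$ with $\|Q\|=1$. The Haar average of $U\cdot Q$ is zero, so some $U\in G$ has $\|U^{-1}\cdot Q-Q\|\ge\sqrt2$. If $g$ is within $\delta$ of $U$ up to phase, then

$$\|g^{-1}\cdot Q-Q\|\ge\sqrt2-4\delta\ge1.$$

Apply (11) and optimize over $Q$. ∎

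## Appendix D. Proof of Theorem 2

The lower bound follows from Theorem 1. For the upper bound, approximate gates are used to build a reference trajectory along which small errors can be corrected exactly.

Choose $a=S/\|S\|$ as in B.4. Then $e^{sa}\in\mathcal R_{10/\kappa}$ for $0\le s\le2$.

**Choice of directions.** The vectors $(\mathrm{Ad}_ga,\,d^{-1/2})\in\mathfrak g\oplus\mathbb R$ have second moment $I/d$ under Haar measure. Choose $\ell=n^2$ of them, $v_j=(a_j^0,d^{-1/2})$, whose determinant has maximal modulus. By Cramer's rule, every vector of the family has coordinates in $[-1,1]$ in this basis. So, for each unit vector $w$,

$$d^{-1/2}\le\sum_j|\langle v_j,w\rangle|\le n\Big(\sum_j\langle v_j,w\rangle^2\Big)^{1/2}.$$

It follows that $s\mapsto\sum_js_ja_j^0$ maps the hyperplane $\Sigma=\{s\in\mathbb R^\ell:\sum_js_j=0\}$ onto $\mathfrak g$, with least singular value at least $n^{-2}$.

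**The reference trajectory.** Put $\delta=n^{-6}/64$, and let $\tau>T_n(\delta)$. Set $W_0=I$ and $W_j=e^ag_jW_{j-1}$. Choose $g_1,\dots,g_\ell\in\mathcal R_\tau$ successively, so that $a_j=W_j^{-1}aW_j$ is within $2\delta$ of $a_j^0$. With the $a_j$ in place of the $a_j^0$, the least singular value on $\Sigma$ is still at least $n^{-2}/2$.

For $s\in\Sigma$ with $|s|\le1$, the product

$$e^{(1+s_\ell)a}g_\ell\cdots e^{(1+s_1)a}g_1=W_\ell\,\Psi(s),\qquad\Psi(s)=e^{s_\ell a_\ell}\cdots e^{s_1a_1},$$

is attained at a time $\tau_1\le n^2(\tau+10/\kappa)$. This time does not depend on $s$.

**Exact correction.** The vector $\Psi^{-1}\partial\Psi/\partial s_j$ differs from $a_j$ by at most $2\sum_i|s_i|\le2n|s|$. So the left-translated differential of $\Psi$ differs from its value at $0$ by at most $2n^2|s|$ in operator norm. For $|s|\le n^{-4}/8$, its inverse on $\Sigma$ has norm at most $4n^2$.

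Lifting the geodesics that start at $I$ now shows that the image of $\Psi$ contains the open Riemannian ball $\mathbb B_r\subset G$ of radius $r=n^{-6}/32$ around $I$. Thus all of $W_\ell\mathbb B_r$ is attained at time $\tau_1$.

Given a target $U$, choose $g\in\mathcal R_\tau$ within $\delta$ of $W_\ell^{-1}U$ up to phase. Since $\pi\delta/2<r$, the matrix $W_\ell^{-1}Ug^{-1}$ lies in $\mathbb B_r$ up to phase. Hence $T_n\le\tau_1+\tau$, and Theorem 1(c) gives $T_n\le Cn^5\log^3n/\kappa$.

**Prescribed final time.** Balls around $I$ are invariant under conjugation, so $(W_\ell\mathbb B_r)^k=W_\ell^k\mathbb B_{kr}$. This is all of $G$ for some $k\le Cn^{13/2}$. Every gate is then attained exactly at time $k\tau_1\le Cn^{12}/\kappa$. Appending any fixed admissible evolution preserves this property at all later times. ∎

## Appendix E. Proofs of Theorems 3 and 4

### E.1 A norm that is tested on two states

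Let $(a_i)$ be an orthonormal basis of $\mathfrak g$. To $Q\in\mathcal Q$ associate the Hermitian operator $\widehat Q=\sum_{i,j}Q_{ij}\,a_i\otimes a_j$ on $\mathbb C^n\otimes\mathbb C^n$. This map preserves the Frobenius norm, and it turns the action of $g$ into conjugation by $g\otimes g$. Define

$$\|Q\|_\times=\max_{|\psi|=|\chi|=1}\big|\langle\psi\otimes\chi,\widehat Q\,\psi\otimes\chi\rangle\big|.$$

For a fixed unit vector $\chi$, the compression $\langle\chi|\widehat Q|\chi\rangle$ is Hermitian, so its operator norm is at most $\|Q\|_\times$. The same holds with the two factors exchanged. Differentiating in $\psi$ and $\chi$ gives

$$\|S\cdot Q\|_\times\le4\|S\|_{\rm op}\|Q\|_\times,\qquad S\in\mathfrak g.\tag{12}$$

It also follows that each of the $n^2$ blocks $\langle e_i|\widehat Q|e_j\rangle$ has numerical radius at most $\|Q\|_\times$. Each block then has operator norm at most $2\|Q\|_\times$, and so

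$$\|Q\|_\times\le\|Q\|\le2n^{3/2}\|Q\|_\times.\tag{13}$$

Let $\psi,\chi$ attain the maximum. Since the Haar average of $Q$ is zero, there is $U\in G$ for which the value at $(U\psi,U\chi)$ is zero or of the opposite sign. If $\tau>T_2$, some $g\in\mathcal R_\tau$ agrees with $U$, up to phase, on a plane containing $\psi$ and $\chi$. Then $\|g^{-1}\cdot Q-Q\|_\times\ge\|Q\|_\times$, and (11) gives

$$\|Q\|_\times\le\tau\sup_{S\in\mathcal S}\|S\cdot Q\|_\times\qquad\text{for all }\tau>T_2.\tag{14}$$

### E.2 Proof of Theorem 3

By (13) and (14), $1/\kappa\le2n^{3/2}T_2$. Theorem 2 then gives $T_n\le Cn^{13/2}\log^3n\;T_2\le Cn^7T_2$. ∎

### E.3 Proof of Theorem 4

Let $\mathfrak l$ be a proper subalgebra, and let $Q\in\mathcal Q$ be a nonzero operator annihilated by $\mathfrak l$. For $S'\in\mathfrak l$ one has $S\cdot Q=(S-S')\cdot Q$. So (12) and (14) give $T_2\ge1/(4\varepsilon_*)$.

For the upper bound it suffices, by Theorem 2, to show that $\varepsilon_*\le C_n\kappa$. For $Q\neq0$, the set $\mathfrak l_Q=\{S\in\mathfrak g:S\cdot Q=0\}$ is a proper subalgebra.

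Fix a unit vector $Q_0\in\mathcal Q$. Its orbit $\mathcal O$ is a compact submanifold. By linear algebra at $Q_0$ and by equivariance, there is $K_0$ such that

$$\min_{S'\in\mathfrak l_{Q'}}\|S-S'\|_{\rm op}\le K_0\|S\cdot Q'\|\qquad\text{for all }Q'\in\mathcal O,\ S\in\mathfrak g.$$

On a small tubular neighbourhood of $\mathcal O$, the nearest-point projection $\Pi$ is smooth and equivariant, with differential of norm at most $2$. For $Q$ in this neighbourhood, $S\cdot\Pi(Q)=d\Pi_Q(S\cdot Q)$. Taking $\mathfrak l=\mathfrak l_{\Pi(Q)}$ gives

$$\varepsilon_*\le2K_0\sup_{S\in\mathcal S}\|S\cdot Q\|.$$

Finitely many such neighbourhoods cover the unit sphere of $\mathcal Q$. Neither the cover nor its constants depend on the system. Hence $\varepsilon_*\le C_n\kappa$. ∎

## Appendix F. Proof of Proposition 1

Quantum tensor product expanders exist [21]. That is, there are constants $m$ and $\theta<1$ such that, for all large $n$, some unitaries $U_1,\dots,U_m$ satisfy

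$$\Big\|\frac1m\sum_kU_k^{\otimes2}\otimes\overline U_k^{\otimes2}-\int U^{\otimes2}\otimes\overline U^{\otimes2}dU\Big\|_{\rm op}\le\theta.$$

After a change of phases, $U_k=e^{S_k}$ with $S_k\in\mathfrak g$ and $\|S_k\|_{\rm op}\le2\pi$. Take $S_0=0$ and $\mathcal U=[-1,1]^m$. For a unit $Q\in\mathcal Q$, the expander bound applied to $\widehat Q$ gives

$$\max_k\|S_k\cdot Q\|\ge\max_k\|U_k\cdot Q-Q\|\ge1-\theta.$$

So $\kappa\ge1-\theta$.

It remains to count attainable frames. On a time interval of length one, truncate the Dyson series at order $k=O(\log n/\log\log n)$, with error at most $n^{-4}$ in operator norm. The truncated series depends on at most $(k+1)m^k=n^{o(1)}$ iterated integrals, each in $[-1,1]$. Rounding them to multiples of $n^{-4}$ shows that $\mathcal R_1$ has an $n^{-3}$-net in operator norm with $\exp(n^{o(1)})$ elements.

Let $T$ be the least integer greater than $T_{\bar n}(\delta)$. One may assume $T\le n^2$. Products of $T$ net elements approximate $\mathcal R_T$ within $n^{-1/2}$ in Frobenius norm. Fix a frame $E$. For large $n$, every frame is then within distance $1$, up to phase, of one of $\exp(Tn^{o(1)})$ frames $Y$.

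If $UE$ is within distance $1$ of $Y$ up to phase, then $|\operatorname{trace}(Y^\dagger UE)|\ge\bar n/2$. As a function of $U\in G$, this trace has mean zero and is $\sqrt{\bar n}$-Lipschitz. By (F2) and Herbst's concentration bound [16], the event has Haar measure at most $4e^{-cn\bar n}$. Therefore

$$4\exp\big(Tn^{o(1)}-cn\bar n\big)\ge1,$$

which gives $T\ge n^{1-o(1)}\bar n$. Since $\kappa\ge1-\theta$, the proposition follows. ∎

## References

1. P. S. Pereira da Silva and P. Rouchon. "On encoded quantum gate generation by iterative Lyapunov-based methods". arXiv:2409.01153 (2024).
2. V. Jurdjevic and H. J. Sussmann. "Control systems on Lie groups". J. Differential Equations **12**, 313 (1972).
3. N. Khaneja, R. Brockett and S. J. Glaser. "Time optimal control in spin systems". Phys. Rev. A **63**, 032308 (2001).
4. A. Agrachev and T. Chambrion. "An estimation of the controllability time for single-input systems on compact Lie groups". ESAIM Control Optim. Calc. Var. **12**, 409 (2006).
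5. J. Lee, C. Arenz, D. Burgarth and H. Rabitz. "An upper bound on the time required to implement unitary operations". arXiv:1905.11482 (2019).
6. C. Arenz and H. Rabitz. "Controlling qubit networks in polynomial time". arXiv:1710.02579 (2017).
7. T. Chambrion. "Flux-based time bounds for harmonically degenerate quantum systems". arXiv:2610.26205 (2026).
8. T. Chambrion and C. Mendico. "Vanishing control times for single-input bilinear quantum systems under rapid drift spectral growth". arXiv:2611.12502 (2026).
9. A. W. Harrow, B. Recht and I. L. Chuang. "Efficient discrete approximations of quantum gates". J. Math. Phys. **43**, 4445 (2002).
10. M. Oszmaniec, A. Sawicki and M. Horodecki. "Epsilon-nets, unitary designs, and random quantum circuits". IEEE Trans. Inf. Theory **68**, 989 (2022).
11. D. Burgarth, J. Borggaard and Z. Zimborás. "Quantum distance to uncontrollability and quantum speed limits". arXiv:2010.16156 (2020).
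12. M. Wiedmann and D. Burgarth. "Quantum speed limits from symmetries in quantum control". arXiv:2506.10069 (2025).
13. R. Zeier and T. Schulte-Herbrüggen. "Symmetry principles in quantum systems theory". J. Math. Phys. **52**, 113510 (2011).
14. S. Lloyd and S. Montangero. "Information theoretical analysis of quantum optimal control". Phys. Rev. Lett. **113**, 010502 (2014).
15. F. Albertini and D. D'Alessandro. "Notions of controllability for bilinear multilevel quantum systems". IEEE Trans. Automat. Control **48**, 1399 (2003).
16. D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer (2014).
17. M. Gromov and V. D. Milman. "A topological application of the isoperimetric inequality". Amer. J. Math. **105**, 843 (1983).
18. S. Aida and D. Stroock. "Moment estimates derived from Poincaré and logarithmic Sobolev inequalities". Math. Res. Lett. **1**, 75 (1994).
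19. Y. Wu and S. Verdú. "Functional properties of minimum mean-square error and mutual information". IEEE Trans. Inf. Theory **58**, 1289 (2012).
20. P. Li and S.-T. Yau. "On the parabolic kernel of the Schrödinger operator". Acta Math. **156**, 153 (1986).
21. M. B. Hastings and A. W. Harrow. "Classical and quantum tensor product expanders". Quantum Inf. Comput. **9**, 336 (2009).
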